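# Persistent oscillations in generalized chiral ensembles with arbitrary Dyson index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study chiral ensembles with Dyson index $\beta>0$ in the soft potential $\operatorname{arcsinh}^2(x)/\gamma$, for small $\gamma$. When first the matrix size and then the distance from the hard edge tend to infinity, the unfolded level density and the number variance become periodic. We determine the size of their oscillations for every fixed $\beta$ as $\gamma\to0$. The amplitude for the density is asymptotic to $2\Gamma(1+2/\beta)(\beta\gamma/4\pi)^{2/\beta}$. The amplitude for the number variance is larger by a factor asymptotic to $(2/\beta\pi^2)\log(1/\gamma)$. We also show that the $m$-th harmonic of the density is $O(\gamma^{2m^2/\beta})$, and we compute the coefficient of this power.

## 1 Introduction

Unitary ensembles whose potential grows like $\log^2|x|$ are standard models of critical statistics [2]. Their chiral version behaves differently. Using a semiclassical kernel, García-García [1] found that its number variance does not grow linearly, as that of the critical chGUE [3] does, but oscillates around a constant. In the ordinary chGUE the oscillations caused by the hard edge die out in the bulk. Here they persist at any distance.

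We ask how strong these oscillations are in the other chiral classes, and more generally for any Dyson index $\beta$. Equivalently, we ask how the crystalline order of the bulk disappears as the softness $\gamma$ tends to zero. We prove that the amplitude of the bulk density is asymptotic to

$$2\,\Gamma(1+2/\beta)\left(\frac{\beta\gamma}{4\pi}\right)^{2/\beta}.$$

For $\beta=1,2,4$ this equals $\gamma^2/4\pi^2$, $\gamma/\pi$ and $\sqrt\gamma$. The oscillation of the number variance carries an additional logarithm. Theorem 7 gives both statements with error terms, together with the higher harmonics.

Section 2 constructs the bulk limit. Section 3 shows that the characteristic function of the number of levels obeys a recursion under $k\to k+2\pi$. The idea is to carry the argument of the characteristic polynomial once around the hard edge, using a loop equation whose vector field changes sign on this circuit. Section 4 extracts the density and the number variance.

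Crystalline behaviour under soft confinement was discussed in [4]. For $\beta=2$ the bulk kernel is known exactly from the work of Forrester [5] and Johansson [6]. For Coulomb systems that are infinite in one direction, periodic order was proved in [7–10]. The structural arguments of [9, 10] do not give the size of the order, and they do not decide whether the density itself oscillates.

The exponents $2m^2/\beta$ are those suggested by Haldane's theory [11]. Desrosiers and Forrester [12] found them, for even $\beta$, in finite-size corrections to the Hermite and Laguerre densities. For general $\beta$, the large-distance behaviour of the $\mathrm{Sine}_\beta$ pair correlation [13] and the Fisher–Hartwig asymptotics of the circular ensemble [14] were obtained recently. These works concern effects that vanish with the size or the distance. We know of no earlier determination of the persistent oscillations for general $\beta$.

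Two of our tools are borrowed in spirit. Deriving a shift relation from the second-order equation of a degenerate field is a method of conformal field theory [15, 16]. Moment bounds from loop equations were developed in [17].

## 2 Definition of the model

In this section we unfold the spectrum, construct the bulk limit and derive its loop equation. We fix $\beta>0$ and write

$$b=\frac2\beta,\qquad \rho=\frac1{2\beta\gamma},\qquad \Lambda=8\pi\rho=\frac{4\pi}{\beta\gamma}.$$

The positive levels $x_1<\dots<x_N$ have joint density proportional to

$$\prod_j w(x_j)\,e^{-\operatorname{arcsinh}^2(x_j)/\gamma}\prod_{i<j}(x_j^2-x_i^2)^\beta. \tag{1}$$

We assume that $w$ is continuous and positive on $(0,\infty)$ and bounded near $0$. We also assume that $w(x)=x^{\beta(\nu+1)-1}(1+O(1/x))$ at infinity, for some real $\nu$. The model of [1] has $\beta=2$, $w(x)=x$ and $\nu=0$. Sectors of nonzero topological charge and massive quark determinants are also covered.

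Put $x=\sinh(v/2)$. The unfolded variable is $L=\rho v$, and $\mathcal N(L)$ denotes the number of unfolded levels in $[0,L]$. Define the displacements

$$\xi_j=v_j-\rho^{-1}\left(j-\tfrac12+\tfrac\nu2\right),$$

and let $W(v)=(1-e^{-v})_+^\beta$. Since $(x_j^2-x_i^2)^\beta=4^{-\beta}e^{\beta v_j}W(v_j-v_i)W(v_j+v_i)$, completing squares shows that (1) is proportional to $B_N\sigma_N$, where

$$\sigma_N(d\xi)\propto\prod_j e^{-\beta\rho\xi_j^2/2}\prod_{i<j}W(v_j-v_i)\,d\xi,\qquad B_N=\prod_j\tilde w(v_j)\prod_{i<j}W(v_i+v_j). \tag{2}$$

Here $\sigma_N$ is a probability measure on $\mathbb R^N$. The function $\tilde w$ is bounded, vanishes for $v\le0$, is continuous and positive for $v>0$, and equals $1+O(e^{-v/2})$ at infinity.

**Proposition 1.** *Fix $\gamma>0$. Under (1) and under $\sigma_N$, the $\xi_j$ have Gaussian tails uniformly in $j$ and $N$. As $N\to\infty$ and then $l\to\infty$, the law of $(\xi_{l+j})_j$ converges in both cases to the same stationary law $\sigma$ on $\mathbb R^{\mathbb Z}$. This law does not depend on $w$ or $\nu$.*

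*Proof.* Since $W$ is log-concave, $\sigma_N$ satisfies the FKG inequality. Integrating out the last level of $\sigma_{N+1}$ gives $\sigma_N$ times a decreasing function. Integrating out the first gives $\sigma_N$ times an increasing function. Thus adding a level on the right lowers the others stochastically, and adding one on the left raises them.

Let $Z_N$ be the mean of $\prod W(v_j-v_i)$ for independent Gaussian $\xi_j$. The ratio $Z_{N+1}/Z_N$ is the $\sigma_N$-mean of the decreasing function just mentioned. Adding a level on the left and using $W\le1$ shows that this ratio decreases with $N$. Restricting to $|\xi_j|<1/(4\rho)$ gives $Z_N\ge c^N$, so every ratio is at least $c$.

Consequently the joint density of the first $n$ displacements, or of the last $n$, is at most $c^{-n}$ times the Gaussian one. By monotonicity, each $\xi_j$ lies stochastically between a first and a last displacement of smaller systems. This gives the tails, and the monotone limits $\sigma_\infty$ (as $N\to\infty$) and $\sigma$ (as $l\to\infty$). Moreover,

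$$K_l=\sup_j\left(|\xi_{l+j}|-|j|/(2\rho)\right)_+$$

has Gaussian tails uniformly in $l$ and $N$.

We have $B_n\le e^{C(1+K_0)}$ for all $n$. Hence $B_N-B_n\to0$ in $L^2(\sigma_N)$ as $n\to\infty$, uniformly in $N\ge n$. Also $\sigma_N(B_N)\ge c'>0$. To see this, distribute the levels $j>n$ according to $\sigma_{N-n}$ and use $Z_{N-n}\ge Z_N$. For large fixed $n$, these levels all satisfy $v_j\ge j/(2\rho)$ with probability at least $1/2$. If the first $n$ levels are confined to $2\rho v_j\in[j,j+\frac12]$, the product of all remaining factors is bounded below. So (1) inherits the tails, and converges to a law with an $L^2$ density with respect to $\sigma_\infty$.

Finally, translating all levels together gives $\sum_j\operatorname{Cov}(\xi_i,\xi_j)=1/(\beta\rho)$ under $\sigma_N$. The terms are nonnegative, so under $\sigma_\infty$ they tend to zero as $j\to\infty$. For FKG measures and Lipschitz functions, Newman's inequality [18] states that

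$$|\operatorname{Cov}(F_1,F_2)|\le\sum_{i,j}\|\partial_iF_1\|_\infty\|\partial_jF_2\|_\infty\operatorname{Cov}(\xi_i,\xi_j).$$

Approximating the $L^2$ density by Lipschitz functions of finitely many variables shows that it has no effect as $l\to\infty$. ∎

**The counting field.** We observe the spectrum from the point $L=l+\theta+\nu/2$, with $\theta$ uniform on $[0,1)$. In the limit we take $\xi\sim\sigma$ independent of $\theta$, and from now on we write

$$v_j=\rho^{-1}(j-\tfrac12-\theta)+\xi_j,\qquad \varphi(t)=\max\{j:v_j\le t\}-\theta-\rho t.$$

The field $\varphi$ is stationary. Given $\theta$, the variable $\varphi(0)$ is the bulk version of $\mathcal N(L)-L+\nu/2$. Our aim is to compute the entire function

$$M(k)=\mathbb E\,e^{ik\varphi(0)}.$$

Write $\varphi[\psi]=\int\varphi\psi\,dt$. For smooth, exponentially decaying $h$,

$$\sum_jh(v_j)=\rho\int h-\varphi[h']. \tag{3}$$

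**The loop equation.** For smooth $f$ with $f,f'$ exponentially decaying, put

$$A[f]=\sum_j\big(f'(v_j)-\beta\rho\,\xi_jf(v_j)\big)+\beta\sum_{i<j}\frac{f(v_j)-f(v_i)}{e^{v_j-v_i}-1},$$

$$D_f=\sum_j\big(f(v_j)-f(0)\big)\partial_{v_j}-\rho f(0)\,\partial_{\varphi(0)}.$$

For functionals $H$ of $\varphi(0)$ and the $v_j$, we then have

$$\mathbb E\big[A[f]H+D_fH\big]=0. \tag{4}$$

To prove this, start from $\sigma_N$ and give the observation point $t_0$ Lebesgue measure. Integrate by parts along the vector field that moves a level at $v$ with velocity $f(v-t_0)$ and moves $t_0$ with velocity $f(0)$. For real $f$ the flow preserves the order of these $N+1$ points, so $H$ need only be smooth while that order is fixed. Complex $f$ follow by linearity.

Use a compactly supported cutoff $\chi(t_0-l/\rho)$ whose translates by $1/\rho$ sum to one. The term containing $\chi'$ then disappears in the periodic limit. The limit may be taken for every functional used below. Each is bounded by $e^{C(1+K_l)}$, with $C$ depending on the parameters. Each is also continuous in $\xi$ where $K_l$ is bounded, except on the null set where some $v_j=0$.

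Take $H=1$. By stationarity only the term containing $\xi_j$ contributes, so $\mathbb E\xi_j=0$. Furthermore,

$$\varphi[\psi]=\varphi_0[\psi]-\sum_j\int_{v_j-\xi_j}^{v_j}\psi, \tag{5}$$

where $\varphi_0$ is the centred sawtooth obtained for $\xi=0$. Hence $\mathbb E\varphi(0)=0$.

**Admissible observables.** From now on $\rho$ is large and constants do not depend on it. A *test function* is holomorphic in a strip $|\operatorname{Im}t|<\delta$ and satisfies $|\psi(t)|\le Ce^{-|\operatorname{Re}t|/5}$ there. An *observable of degree at most $d$* is an integral of products of at most $d$ factors $\varphi[\psi]$ against a complex measure of total variation at most $C$.

A family of observables is *admissible* if $d,\delta,C$ can be chosen independently of $\rho$ and of all other parameters. Estimates are understood uniformly over each admissible family.

**Lemma 2.** *For test functions, $\|\varphi[\psi]\|_q\le C\sqrt q$ when $2\le q\le\rho$. For all $q\ge2$, $\|\varphi(0)\|_q\le C\sqrt{q\rho}$.*

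*Proof.* The measure $\sigma_N$ has a log-concave density with respect to the Gaussian measure in (2), so it is a 1-Lipschitz image of that measure [19]. The Gaussian moment inequality [20] therefore gives

$$\|F-\mathbb EF\|_q\le C\sqrt{q/\rho}\,\big\||\nabla F|\big\|_q,$$

which passes to the limit at fixed $\theta$. For $F=\xi_j$ we get $\|\xi_j\|_q\le C\sqrt{q/\rho}$. Since the levels are ordered, this implies the second claim. It also gives $\|e^{|\xi_j|}\|_q\le C$ for $q\le\rho$.

For $F=\varphi[\psi]$ we have $|\nabla F|^2=\sum|\psi(v_j)|^2$, whose $L^q$ norm is therefore $O(\rho)$. By (5), Taylor's formula and $\mathbb E\xi_j=0$, the mean of $F$ given $\theta$ is $O(1)$. ∎

## 3 Calculation of the characteristic function

We now derive an equation that connects $M(k)$ with $M(k-2\pi)$. We write $a_1\prec a_2$, or $a_1=O_*(a_2)$, when $|a_1|\le C(\log\rho)^Ca_2$.

**An antiperiodic vector field.** The role of the characteristic polynomial is played by

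$$P(z)=e^{\varphi(0)z-\rho z^2/2}\prod_{v_j>0}(1-e^{z-v_j})\prod_{v_j<0}(1-e^{v_j-z}).$$

Its logarithmic derivative is

$$G(z)=\varphi(0)-\rho z+\tfrac12\sum_j\left(\coth\tfrac{z-v_j}2+\operatorname{sgn}v_j\right).$$

Put

$$f_z(t)=\frac1{2\sinh\frac{z-t}2},\qquad g(z)=-\varphi[f_z^2].$$

Under $z\to z+2\pi i$, the function $g$ is periodic and $f_z$ changes sign. For $0<\pm\operatorname{Im}z<2\pi$ we have $\frac12\int(\coth\frac{z-t}2+\operatorname{sgn}t)\,dt=z\mp i\pi$. Integration by parts as in (3) gives

$$G(z)=\mp i\pi\rho+g(z),\qquad G'(z)=-\rho-\sum_jf_z(v_j)^2. \tag{6}$$

From now on $z=iy$ with $0<|y|\le\pi$. We claim that

$$A[f_z]=\tfrac\beta2\big(G(z)^2+\pi^2\rho^2\big)+(\tfrac\beta2-1)G'(z)+I_z, \tag{7}$$

where

$$I_z=-\frac1{2\pi i}\int_{\mathbb R+i(\pi+y/2)}f_z(\zeta)\big(\beta g(\zeta)^2+(\beta-2)g'(\zeta)\big)\,d\zeta .$$

By continuity it suffices to consider finitely many distinct levels. Let $T=\frac\beta2(G^2+\pi^2\rho^2)+(\frac\beta2-1)G'$. The constant term of $G$ at $v_j$ is

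$$G_j=-\rho\xi_j+\sum_{i\ne j}\frac{\operatorname{sgn}(v_j-v_i)}{e^{|v_j-v_i|}-1}.$$

The residue of $f_zT$ at $v_j$ is $f_z'(v_j)+\beta G_jf_z(v_j)$, and these residues sum to $A[f_z]$. The residue at $z$ is $-T(z)$. Integrating around the strip $|\operatorname{Im}\zeta-y/2|<\pi$ gives (7). The terms proportional to $\rho g$ on the two boundary lines cancel because $f_z$ is antiperiodic.

As a result, $I_z$ contains no factor $\rho$. It is admissible of degree 2, since on the contour $e^{-|\operatorname{Re}\zeta|/5}f_\zeta^2$ is a test function with uniform constants and $|f_z(\zeta)|e^{2|\operatorname{Re}\zeta|/5}$ is integrable.

Define $Q(y)=P(iy)/P(i\pi)$. Then

$$Q(\pi)=1,\qquad Q(-\pi)=e^{-2\pi i\varphi(0)}. \tag{8}$$

The modulus of each factor of $Q$ is even in $y$ and increases with $|y|$, so $|Q|\le1$. Direct differentiation gives

$$\begin{aligned}
D_fG(z)&=\sum_jf(v_j)f_z(v_j)^2+f(0)G'(z),\\
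D_f\log Q&=-\sum_jf(v_j)f_z(v_j)\frac{\cos(y/2)}{\cosh(v_j/2)}+f(0)\big(G(z)-G(i\pi)\big),\\
D_f\varphi[\psi]&=-\sum_jf(v_j)\psi(v_j)-f(0)\varphi[\psi'].
\end{aligned}\tag{9}$$

Below, $D$ means $D_{f_z}$.

**Lemma 3.** *For $1/\rho\le y\le\pi$ and $2\le q\le\rho/4$, we have $\|g(iy)\|_q\le C\sqrt q/y$. For all $q\ge2$, $\|\varphi(0)\|_q\le Cq\log\rho$. For $|y|\le\pi$,*

$$\|Q(y)\|_2\le\rho^Ce^{-\pi\rho(\pi-|y|)}.$$

*Proof.* Let $y\ge y_0=1/\rho$, and put

$$S=\sum_j|f_z(v_j)|^2,\qquad X=\sum_j\operatorname{sech}\tfrac{v_j}2,\qquad \Delta=G(z)-i\pi\rho,$$

$$Y=1+\rho^{-1}\big(X+|g(i\pi)|+|I_z|\big).$$

By (3) and Lemma 2, $\|Y\|_{\rho/2}\le C$. We have $-\operatorname{Im}G(z)=\rho y+S\sin y$, and $S\le CX$ for $y\ge\pi/2$. Hence

$$|\Delta|\ge\max(\pi\rho,|G(z)|),\qquad (\rho+S)/|\Delta|\le CY/y.$$

Since $|f_z|\le C/y$ on the real line, (9) gives

$$|Dg|+|D\bar g|\le CY|\Delta|/y^2,\qquad \big|D\log|Q|^2\big|\le CY|\Delta|/y.$$

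Now $G^2+\pi^2\rho^2=g\Delta$. Applying (4) and (7) to $H/\Delta$ therefore yields

$$|\mathbb E[gH]|\le C\,\mathbb E\big[\,|H|Y/y+|DH/\Delta|\,\big]. \tag{10}$$

Take $H=g^{n-1}\bar g^n$ with $2n\le\rho/2$. By Hölder's inequality, $u=y\|g\|_{2n}$ satisfies $u^2\le C(u+n)$. This is the first claim.

The identity $\int_0^\pi\frac{\sinh v}{\cosh v-\cos y}\,dy=\pi\operatorname{sgn}v$ shows that

$$\pi\varphi(0)=\int_0^\pi\operatorname{Re}g(iy)\,dy. \tag{11}$$

For $y<y_0$,

$$|\operatorname{Re}G(iy)-\operatorname{Re}G(iy_0)|\le\frac{y_0^2}2\sum_j\frac{|\sinh v_j|}{\cosh v_j-\cos y}\,|f_{iy_0}(v_j)|^2.$$

So the part $y<y_0$ of (11) is at most $Cy_0|G(iy_0)|$ in modulus. The first claim now gives $\|\varphi(0)\|_q\le C\sqrt q\log\rho$ for $q\le\rho/4$. Lemma 2 covers larger $q$.

Finally take $H=e^{2\pi\rho(\pi-y)}|Q(y)|^2$. Then $\partial_yH=-2H\operatorname{Im}g$ and $H\le e^{2\pi^2\rho}$. Hölder's inequality with exponent $\rho/2$ gives $\mathbb E[YH]\le C(1+\mathbb EH)$. By (10),

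$$|\partial_y\mathbb EH|\le C(1+\mathbb EH)/y.$$

Integrating from $y=\pi$ proves the last claim for $|y|\ge y_0$. Monotonicity of $|Q|$ covers smaller $|y|$. ∎

**The differential equation.** Let $|\operatorname{Im}k|\le\kappa_0:=(\log\rho)^{-2}$. By Lemma 3, $\|e^{ik\varphi(0)}\|_8\le C$. Write $\langle H\rangle_k=\mathbb E[e^{ik\varphi(0)}H]$, and for admissible $\Phi$ put

$$F_\Phi(r)=\langle Q(y)\Phi\rangle_k,\qquad r=\pi\rho y\in[-r_*,r_*],\qquad r_*=\pi^2\rho.$$

This is a smooth function of $r$. By (8),

$$F_\Phi(r_*)=\langle\Phi\rangle_k,\qquad F_\Phi(-r_*)=\langle\Phi\rangle_{k-2\pi}. \tag{12}$$

Differentiating $Q$ one factor at a time gives

$$|Q'(y)|\le\big(|\varphi(0)|+\pi\rho+C\rho X\big)\,|Q(\max(|y|,y_0))|.$$

Lemmas 2 and 3 then imply

$$|F_\Phi|+|F_\Phi'|\le C\rho^{\alpha_0}e^{|r|-r_*}, \tag{13}$$

where the exponent $\alpha_0$ depends only on $\beta$.

Apply (4) with $f=f_z$ and $H=e^{ik\varphi(0)}Q\Phi$. The sum appearing in $D\log Q$ is $\sum h(v_j)$, where $h(t)=f_z(t)^2\cos(y/2)/\cosh(t/2)$. Put $\tau=\frac12\tanh(z/2)$ for $|y|\le1$, and $\tau=0$ otherwise. Then $h'-(f_z^2)'-\tau f_z^2$ has no pole near the real axis and is a test function, uniformly in $y$. By (3),

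$$\sum_jh(v_j)=\rho\int h-G'(z)+\tau g(z)+\text{admissible}.$$

A residue calculation gives

$$\int h=-\frac\pi2\,\frac{\cos(y/2)}{1+\sin(|y|/2)}.$$

The term $-G'$ combines with (7) to produce $\frac\beta2(G^2+G')$. We also have

$$\langle GQ\Phi\rangle_k=-i\pi\rho F_\Phi',\qquad \langle(G^2+G')Q\Phi\rangle_k=-\pi^2\rho^2F_\Phi''.$$

Set $a=bk/2\pi$ and $s=2\pi\rho\sin(y/2)$. For $F=F_\Phi$ we obtain

$$F''-F+\frac{bF'+(2a-b)F}{s}-\frac{2p_1}\rho F+\frac{p_2}\rho\big(F'-\operatorname{sgn}(r)F\big)=\mathcal E. \tag{14}$$

Here $p_1=-(b/2\pi^2)\int h$ is even in $y$ and $p_2=-ib\tau/\pi$ is odd. Both are real and bounded. The left side is invariant under $r\to-r$, $a\to b-a$. The right side is

$$\mathcal E_\Phi=\frac b{\pi^2\rho^2}\Big\langle Q\big[(\Psi_y-f_z(0)g(i\pi))\Phi+D\Phi\big]\Big\rangle_k,$$

with $\Psi_y$ admissible of degree 2.

To treat $D\Phi$, let $\psi$ be a test function in a strip of half-width $\delta$. Subtracting the pole as before gives

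$$\sum_jf_z(v_j)\psi(v_j)=\rho\int f_z\psi+\mathbf 1_{|y|<\delta/2}\,\psi(z)g(z)+\text{admissible},$$

and $\int f_z\psi$ is bounded. Thus, if $\Phi$ has degree at most $d$,

$$|r\mathcal E_\Phi(r)|\le|F_{\Phi_1}(r)|+|F'_{\Phi_2}(r)|+\rho^{-1}|F_{\Phi_3}(r)|. \tag{15}$$

The families $\Phi_i$ are admissible. They depend on $r$ as a parameter, which is not differentiated, and they do not depend on $k$. The observables $\Phi_1,\Phi_2$ have degree at most $d-1$ and vanish if $d=0$.

**Lemma 4.** *Let $a$ lie in a compact subset of $\mathbb C$, and put*

$$\omega(r)=e^r(1+r)^{-\operatorname{Re}a},\qquad \Theta(r)=r-a\log\big(\Lambda\tan\tfrac y4\big)+\pi\int_0^yp_1.$$

*If $F\in C^2[0,r_*]$ solves (14) with $|r\mathcal E|\le\epsilon\,\omega$, then*

$$|F|+|F'|\le C\big(|F(0)|+\epsilon\log\rho\big)\,\omega, \tag{16}$$

$$e^{-\Theta(r_*)}F(r_*)=\frac{\Gamma(b)}{\Gamma(b-a)}F(0)+O_*\big(\rho^{-1/2}|F(0)|+\epsilon\big). \tag{17}$$

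*Proof.* Note that $1/s-1/r=O(1/\rho)$. On a fixed interval $[0,r_0]$, integrating the equation for $(r^bF')'$ gives

$$|F'(r)|\le C\Big(|F(0)|+\epsilon+\int_0^r|F'|\Big),$$

so Gronwall's inequality proves (16) there.

For larger $r$, set $U=(F+F')/2$ and $V=(F-F')/2$. Then

$$U'=U+J,\qquad V'=-V-J,\qquad J=-\frac{aU+(a-b)V}s+\frac{p_1U+(p_1+p_2)V}\rho+\frac{\mathcal E}2. \tag{18}$$

We have $\Theta'=1-a/s+p_1/\rho$ and $|e^\Theta|\asymp\omega$. Hence $\tilde U=e^{-\Theta}U$ and $\tilde V=e^{-\Theta}V$ satisfy

$$|\tilde U'|\le C(|\tilde V|+\epsilon)/r,\qquad |\tilde V'+2\tilde V|\le C(|\tilde U|+|\tilde V|+\epsilon)/r.$$

For $r_0$ large, the second inequality gives

$$|\tilde V(r)|\le\frac Cr\Big(|F(0)|+\epsilon+\sup_{[r_0,r]}|\tilde U|\Big).$$

Insert this in the first inequality. Since $r^{-2}$ is integrable, Gronwall's inequality gives (16), and the argument applies on any initial interval. The same bounds show that $e^{-\Theta}F$ changes by $O_*(\rho^{-1/2}|F(0)|+\epsilon)$ between $r=\sqrt\rho$ and $r_*$.

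For $\rho=\infty$ and $\mathcal E=0$, equation (14) has the solution

$$F_\infty(r)=e^{-r}{}_1F_1(b-a;b;2r)=e^r(2r)^{-a}\left(\frac{\Gamma(b)}{\Gamma(b-a)}+O(1/r)\right).$$

On $[0,\sqrt\rho]$, the difference $F-F(0)F_\infty$ vanishes at $0$ and satisfies the hypothesis with $\epsilon+C\rho^{-1/2}|F(0)|$ in place of $\epsilon$. Apply (16) to it. At $r=\sqrt\rho$ we have $e^\Theta=e^r(2r)^{-a}(1+O(\rho^{-1/2}))$, and (17) follows. ∎

**Closing the equations.** The error in (14) involves further observables, so we estimate them all together. For a weight $\omega$ on an interval, write $\|F\|=\sup(|F|+|F'|)/\omega$. Suppose that, for some $\eta=\eta(\rho)$ and some fixed $\alpha\ge0$, every admissible family satisfies

$$\|F_\Phi\|\prec\rho^\alpha\eta\qquad\text{and}\qquad\|F_\Phi\|\prec\eta+\sup|r\mathcal E_\Phi|/\omega. \tag{19}$$

By (15) and induction on the degree, the first bound then holds for every admissible family with $\max(\alpha-1,0)$ in place of $\alpha$. After finitely many repetitions, (19) implies $\|F_\Phi\|\prec\eta$.

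**Proposition 5.** *For each integer $m\ge1$, uniformly for $|k-2\pi m|\le\kappa_0$,*

$$M(k)=\frac{\Gamma(a)}{\Gamma(b-a)}\,\Lambda^{b-2a}\,M(k-2\pi)+O_*(\rho^{-bm^2-1/2}),\qquad a=\frac{bk}{2\pi}. \tag{20}$$

*Proof.* We first show by induction on $m\ge0$ that $\langle\Phi\rangle_k\prec\rho^{-bm^2}$ in this disc, for every admissible family. The case $m=0$ follows from Lemmas 2 and 3.

For $m\ge1$ put $\eta=e^{-r_*}\rho^{-bm(m-1)}$ and

$$\omega(r)=\begin{cases}e^r(1+r)^{-bm},&r\ge0,\\ e^{|r|}(1+|r|)^{b(m-1)},&r\le0.\end{cases}$$

Up to bounded factors, these are the weights of Lemma 4 for $a$ and $b-a$. By (12) and the induction hypothesis, $F_\Phi(-r_*)\prec\eta\,\omega(-r_*)$.

Apply (17) on the negative side. Its coefficient $\Gamma(b)/\Gamma(a)$ is bounded away from zero, so

$$F_\Phi(0)\prec\eta+\sup|r\mathcal E_\Phi|/\omega.$$

Now (16), used on both sides, gives the second bound in (19), and (13) gives the first. Therefore $\|F_\Phi\|\prec\eta$. At $r=r_*$ this completes the induction.

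For $\Phi=1$, (15) now gives $\sup|r\mathcal E|/\omega\prec\eta/\rho$. Write (17) at both ends and eliminate $F(0)$. The integrals of $p_1$ cancel because $p_1$ is even. This leaves (20). ∎

To sum the harmonics we also need a bound that is uniform in $m$.

**Lemma 6.** *For every $\alpha>0$ there is $k_0$ such that $|M(k)|\le C\rho^{-\alpha}|k|^{-3}$ whenever $\operatorname{Re}k\ge k_0$ and $|\operatorname{Im}k|\le\kappa_0$.*

*Proof.* Take $f=f_{i\pi}$ in (4). By (3), (7) and (9), both $A[f]/\rho$ and $D_f\Phi/\rho$ are admissible. Thus $k\langle\Phi\rangle_k=\langle\Phi^*\rangle_k$, with $\Phi^*$ admissible and independent of $k$. Iterating gives $|M(k)|\le C_n|k|^{-n}$, which settles the range $|k|\ge\rho^{1/4}$.

For $|k|\le\rho^{1/4}$, work on $[\sqrt\rho,r_*]$, where $\operatorname{Re}a/s\le1$. Let $E=(|U|^2+|V|^2)^{1/2}$. By (18),

$$EE'\le\Big(1-\frac{\operatorname{Re}a}s\Big)\big(|U|^2-|V|^2\big)+\frac{CE^2}s+|\mathcal E|E,$$

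with $C$ independent of $k$. Given $\alpha_1>0$, choose $k_0$ so that $\operatorname{Re}a\ge C+\alpha_1$. Since $s\le r$, we get $E'\le(1-\alpha_1/r)E+|\mathcal E|$.

Together with (13), this proves (19) for $\omega=e^rr^{-\alpha_1}$ and $\eta=e^{-r_*}\rho^{\alpha_0+\alpha_1/2}$. Hence $M(k)\prec\rho^{\alpha_0-\alpha_1/2}$. It remains to take $\alpha_1$ large. ∎

## 4 Discussion of results

We now translate the recursion into spectral statistics. The bulk density and number variance are

$$R_1(L)=\frac d{dL}\lim_{l\to\infty}\lim_{N\to\infty}\big(\mathbb E\,\mathcal N(l+L)-l\big),\qquad \Sigma^2(L)=\lim_{l\to\infty}\lim_{N\to\infty}\operatorname{Var}\mathcal N(l+L),$$

where $l$ runs over the integers. Put

$$u=2\pi\Big(L-\frac{\nu+1}2\Big),\qquad C_m(\lambda)=\prod_{j=1}^m\frac{\Gamma(1+bj+\lambda)}{\Gamma(1-b(j-1)-\lambda)}.$$

**Theorem 7.** *Fix $\beta>0$, let $b=2/\beta$ and $\Lambda=4\pi/(\beta\gamma)$, and let $w$ be as in Section 2. For all sufficiently small $\gamma$, the functions $R_1$ and $\Sigma^2$ exist, are continuous and have period one. As $\gamma\to0$, uniformly in $L$,*

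$$R_1(L)=1+2\Gamma(1+b)\,\Lambda^{-b}\cos u+O_*\big(\gamma^{b+1/2}+\gamma^{4b}\big), \tag{21}$$

$$\Sigma^2(L)=\overline{\Sigma^2}+\frac{b\,\Gamma(1+b)}{\pi^2\Lambda^{b}}\left(2\log\Lambda-\Gamma'(1)-\frac{\Gamma'(b)}{\Gamma(b)}\right)\cos u+O_*\big(\gamma^{b+1/2}+\gamma^{2b}\big). \tag{22}$$

*The average over a period is $\overline{\Sigma^2}=(\beta\pi^2)^{-1}\log\Lambda+O(\sqrt{\log\Lambda})$. For each fixed $m\ge1$,*

$$\int_0^1R_1(L)\,e^{-imu}\,dL=\Lambda^{-bm^2}\big(C_m(0)+O_*(\gamma^{1/2})\big). \tag{23}$$

*Here $O_*$ allows a power of $\log(1/\gamma)$.*

*Proof.* Let $|\kappa|\le\kappa_0$ and $\lambda=b\kappa/2\pi$. Iterating (20) and using $\Gamma(1+x)=x\Gamma(x)$ gives

$$M(2\pi m+\kappa)=\frac{(-1)^m\kappa}{2\pi m+\kappa}\,C_m(\lambda)\,\Lambda^{-bm^2-2m\lambda}M(\kappa)+O_*(\rho^{-bm^2-1/2}).$$

By Cauchy's formula we may differentiate at $\kappa=0$, at the cost of logarithms in the error. Since $M(0)=1$ and $M'(0)=0$, we find, up to errors $O_*(\rho^{-bm^2-1/2})$,

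$$\begin{aligned}
(-1)^m\,2\pi m\,M'(2\pi m)&=\Lambda^{-bm^2}C_m(0),\\
(-1)^{m+1}M''(2\pi m)&=\frac{\Lambda^{-bm^2}}{2\pi^2}\Big[\big(2b\log\Lambda+m^{-2}\big)C_m(0)-\frac bmC_m'(0)\Big].
\end{aligned}\tag{24}$$

Let $\mu_n(\theta)=\mathbb E[\varphi(0)^n\mid\theta]$. Because $\varphi(0)+\theta$ is an integer, the coefficients of $e^{2\pi im\theta}$ in $\mu_1$ and $\mu_2$ are $-iM'(2\pi m)$ and $-M''(2\pi m)$.

By Lemma 6 and Cauchy's formula, the Fourier series of $\mu_1$, $\mu_1'$ and $\mu_2$ converge absolutely. The right-continuous function $\mu_1$ is therefore continuously differentiable. In particular, no level has an atom. Proposition 1 now gives the limits at every $L$, and

$$R_1=1+\mu_1',\qquad \Sigma^2=\mu_2-\mu_1^2,\qquad \theta\equiv L-\nu/2\pmod 1.$$

As $e^{iu}=-e^{2\pi i\theta}$, the two lines of (24) are the coefficients of $e^{imu}$ in $R_1$ and $\mu_2$. This proves (23). By (24) and Lemma 6, the harmonics with $|m|\ge2$ contribute $O_*(\rho^{-4b})$ in total. Also $\mu_1=O(\rho^{-b})$. Equations (21) and (22) follow, using

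$$\frac{C_1'(0)}{C_1(0)}=\frac1b+\frac{\Gamma'(b)}{\Gamma(b)}+\Gamma'(1).$$

For the average, take $H=\varphi(0)$ in (4), so that $\mathbb E[\varphi(0)A[f_z]]=\rho f_z(0)$. For $y\ge2/\rho$, Lemmas 2 and 3, stationarity and Cauchy's formula bound $g^2$, $g'$ and $I_z$ in $L^2$ by $C/y^2$. Hence (7) gives

$$\mathbb E[\varphi(0)g(iy)]=\frac1{2\pi\beta\sin(y/2)}+O\Big(\frac{\|\varphi(0)\|_2}{\rho y^2}\Big).$$

The part $y<2/\rho$ of (11) is bounded in $L^2$. Integrating over $y$ therefore yields

$$\mathbb E\varphi(0)^2=(\beta\pi^2)^{-1}\log\rho+O\big(1+\|\varphi(0)\|_2\big).$$

Since $\overline{\Sigma^2}=\mathbb E\varphi(0)^2-\int_0^1\mu_1^2$, the claim follows. ∎

The case $\beta=2$ provides an independent check. There $\sigma_N$ describes non-intersecting Brownian bridges with equidistant endpoints. Up to exponentially small terms, Johansson's kernel [6, eq. (2.27)] is

$$\frac{\sin\pi(x-y)}{2d\sinh(\pi(x-y)/2d)}+\frac{\cos\pi(x+y)}{2d\cosh(\pi(x-y)/2d)},$$

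with $d=\Lambda/4$ and with $x,y$ measured from a lattice site. Its diagonal is $1+2\Lambda^{-1}\cos u$. The cross term of its square, integrated over pairs of points on opposite sides of the observation point, gives

$$\frac{2}{\pi^2\Lambda}\big(\log\Lambda-\Gamma'(1)+o(1)\big)\cos u.$$

These agree with (21) and (22).

The constants $C_m(0)$ coincide with those found for even $\beta$ in the finite-size corrections of [12]. In the present model $1/\gamma$ takes the place of the matrix size, so the oscillations survive at $N=\infty$. The coefficient $C_m(0)$ vanishes exactly when one of $b,2b,\dots,(m-1)b$ is an integer. In that case (23) is only an upper bound. The first harmonic never suffers from this cancellation.

In [1] the lack of translation invariance was attributed to the unfolding. A change of unfolding only reparametrizes the number variance and leaves its values unchanged. By (22), for any $\beta$ and sufficiently small $\gamma$, no unfolding can make it converge to a constant. The weight $w$ enters the bulk only through $\nu$, and raising $\nu$ by one moves the whole pattern by half a level spacing.

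## 5 Conclusions

For every fixed Dyson index and sufficiently small $\gamma$, the density and the number variance of the soft chiral ensemble oscillate arbitrarily far from the hard edge. Their amplitudes are of order $\gamma^{2/\beta}$ and $\gamma^{2/\beta}\log(1/\gamma)$, with the explicit coefficients in (21) and (22).

Our results are asymptotic in $\gamma$. We have not shown that the first harmonic is nonzero for every $\gamma$, and we have obtained the average of the number variance only to leading order.
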